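# Transductive Learning with Exact Volumes: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *large volume principle* tells a transductive learner to output the labeling that occupies the most volume in an ellipsoid of hypotheses. Existing methods replace the volume by a Rayleigh quotient. We ask when an approximation is necessary, and answer this for graph-based Kronecker ellipsoids with any label matrix and any polyhedral decision rule. If the rule reads off the signs of uncorrelated scores, a labeling of nearly maximum volume can be found in randomized polynomial time. In *every* other case, coming within an exponential factor of the maximum is NP-hard. Hence multi-class learning is tractable exactly for two classes, and multi-label learning exactly for a diagonal label matrix. We also give a new volume approximation whose logarithmic error is a bounded factor in all cases, and show that exact volumes never discover a new class when the classes are exchangeable.

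## 1 Introduction

The *large volume principle* (LVP) of Vapnik (1982, 1998) groups hypotheses by the labeling they induce on the observed data, and prefers the largest group. El-Yaniv et al. (2008) made it practical for binary problems by taking an ellipsoid as the hypothesis space and using a Rayleigh quotient in place of the volume. Niu et al. (2014) extended this to several labels through the ellipsoid of $P\otimes Q$, where $Q$ describes the data graph and $P$ the relations among labels. Their method, *multi-class approximate volume regularization* (MAVR), treats multi-class, multi-label and serendipitous problems alike.

The reason given for approximating is that there are exponentially many groups, each a high-dimensional convex body. This does not show that the largest one is hard to find. To our knowledge, no efficient algorithm or hardness result for that task was known, and no existing method has a guarantee on the volume of its output.

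In this paper, we determine when LVP itself can be implemented. The answer depends only on the angles between the decision boundaries, measured by $P^{-1}$. Orthogonal sign rules are tractable, and all other rules are exponentially inapproximable. In particular, one arbitrarily small off-diagonal entry of $P$ makes the multi-label problem hard, even though every edge of the graph favors agreement. The hard cases still admit a constant-factor approximation of the negative log-volume, a guarantee that MAVR does not have.

The closest earlier work is of three kinds. Bertozzi et al. (2018) and Hoffmann et al. (2020) use Gaussian priors of the type that underlies these volumes, but sample or optimize the latent function. Blum and Chawla (2001) and Matthews and Ghahramani (2014) optimize labelings by minimum cuts, whose multi-class version is hard (Dahlhaus et al., 1994). Their energies are explicit and pairwise, whereas a log-volume is neither. Finally, de Castro (2026) proves that most likely Delaunay triangulations are NP-hard to find, by expanding the orthant probabilities of weakly correlated Gaussians with nonzero means. We also use a weak-coupling expansion. However, our Gaussian is centered, $Q$ has only attractive couplings, and $P$ is prescribed, so conflicting interactions must be built from labeled data.

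Section 2 treats binary volumes and Section 3 sets up the general problem. Section 4 gives the algorithm and the dichotomy, and Section 5 compares exact volumes with MAVR. Proofs are in the appendix.

## 2 Binary Volumes

Index the data by $[n]=\{1,\dots,n\}$. Throughout, $Q\in\mathbb Q^{n\times n}$ is symmetric and positive definite with nonpositive off-diagonal entries. The main example is $Q=L+\kappa I_n$, where $L$ is a graph Laplacian and $\kappa>0$ keeps the volumes finite.

The binary hypothesis space is $\{h\mid h^\top Qh\le1\}$, and its *equivalence classes* are its intersections with the orthants. By polar coordinates, the fraction of this ellipsoid lying in a cone is the measure of the cone under $\mu_Q:=\mathcal N(0,Q^{-1})$. For disjoint $S,T\subseteq[n]$, define

$$f(S,T):=-\log\mu_Q\{x\mid x>0\text{ on }S,\ x<0\text{ on }T\},\qquad f(S):=f(S,[n]\setminus S).$$

Binary LVP minimizes $f(S)$ subject to the given labels. We need the Gaussian case of a known inequality (Karlin and Rinott, 1980), in which $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

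**Theorem 1.** *Let $A,B,A',B'\subseteq\mathbb R^n$ be Borel sets such that $x\vee x'\in A'$ and $x\wedge x'\in B'$ whenever $x\in A$ and $x'\in B$. Then $\mu_Q(A)\mu_Q(B)\le\mu_Q(A')\mu_Q(B')$.*

Applied to orthants, Theorem 1 says that $f$ is *submodular*:

$$f(S\cup S')+f(S\cap S')\le f(S)+f(S').$$

Also, $f(S)=f([n]\setminus S)\ge\log 2$ by symmetry. Taking $B'=\{x>0\text{ on }S,\ x<0\text{ on }T\cup T'\}$ and $A'=\mathbb R^n$ gives

$$f(S,T\cup T')\le f(S,T)+f(S,T').\tag{1}$$

Submodularity can be combined with randomized volume computation (Dyer et al., 1991) and a subgradient method that tolerates noisy values (cf. El Halabi and Jegelka, 2020).

**Theorem 2** (Binary LVP). *Given $Q$, disjoint sets $T_+,T_-\subseteq[n]$ and $\epsilon,\beta\in(0,1)$, one can find $S$ with $T_+\subseteq S\subseteq[n]\setminus T_-$ that minimizes $f$ over such sets up to an additive $\epsilon$, with probability at least $1-\beta$. The time is polynomial in the input length, $1/\epsilon$ and $\log(1/\beta)$.*

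## 3 Multi-class Volumes

### 3.1 Problem settings

A hypothesis is a matrix $H\in\mathbb R^{n\times c}$ with rows $r_1,\dots,r_n$ and columns $h_1,\dots,h_c$. A *decision rule* is a family $(K_a)_{a\in\mathcal Y}$ of $q\ge2$ closed convex polyhedral cones, called *cells*, that cover $\mathbb R^c$ and have nonempty, disjoint interiors. Point $i$ receives label $a$ if $r_i\in K_a$.

Multi-class learning uses the *argmax rule* $K_a=\{r\mid r_a=\max_b r_b\}$. Serendipitous learning uses the same rule, but some classes have no labeled data. Multi-label learning uses the *sign rule*, whose cells are the $2^c$ orthants. Ranking the labels, or predicting the top few, gives further examples.

### 3.2 Definitions

Fix a decision rule and a symmetric positive-definite $P\in\mathbb R^{c\times c}$. Following Niu et al. (2014), let

$$\mathcal H_{P,Q}:=\{H\mid\operatorname{tr}(H^\top QHP)\le1\}.$$

The *power* $\mathcal P(y)$ of a labeling $y\in\mathcal Y^n$ is the fraction of the volume of $\mathcal H_{P,Q}$ on which $r_i\in K_{y_i}$ for all $i$. Its *cost* is $\ell(y):=-\log\mathcal P(y)$.

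As before, $\mathcal P(y)$ is a probability under $\operatorname{vec}(H)\sim\mathcal N(0,(P\otimes Q)^{-1})$. The columns of $U=HP^{1/2}$ are then independent with law $\mu_Q$. We call the passage to $U$ and the cells $P^{1/2}K_a$ *whitening*.

The rule is *$P$-orthogonal* if its cells are exactly the $2^k$ sets

$$\{r\mid \sigma_j\nu_j^\top r\ge0\text{ for all }j\},\qquad\sigma\in\{\pm1\}^k,$$

for some nonzero $\nu_1,\dots,\nu_k$ with $\nu_j^\top P^{-1}\nu_{j'}=0$ whenever $j\ne j'$.

The sign rule is $P$-orthogonal exactly when $P$ is diagonal. The argmax rule is $P$-orthogonal exactly when $c=2$, because for $c\ge3$ its facet normals $e_1-e_2$, $e_2-e_3$ and $e_1-e_3$ are pairwise nonparallel and linearly dependent.

## 4 Multi-class Volume Maximization

### 4.1 Model

The input consists of $Q$ and disjoint sets $T_a\subseteq[n]$ of points known to have label $a$. The rule and $P$ are fixed. A labeling is *consistent* if it agrees with the known labels, and exact LVP is the problem

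$$\ell^*:=\min\{\ell(y)\mid y\text{ is consistent}\}.\tag{2}$$

The cost has a standard statistical meaning (cf. Blum and Langford, 2003). Suppose that $l$ labeled points are drawn uniformly. A labeling with error rate $\eta$ on the $n$ points is consistent with probability at most $e^{-\eta l}$, and the powers sum to one. By a union bound, with probability at least $1-\beta$ every consistent $y$ has error rate at most $(\ell(y)+\log(1/\beta))/l$. Approximating $\ell^*$ within a constant factor therefore preserves this bound up to that factor.

### 4.2 Algorithm

Write $S_a=\{i\mid y_i=a\}$. We propose the one-versus-rest volume approximation

$$F(y):=\sum_{a\in\mathcal Y}f(S_a).$$

It is within constant factors of the true cost, uniformly over all graphs and labelings.

**Theorem 3** (Volume approximation). *For every decision rule and every $P$, there are constants $A_1,A_2$ such that, for all $n$, $Q$ and $y$,*

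$$F(y)/A_1\le\ell(y)\le A_2F(y).$$

*For the argmax rule with $P=I_c$, one may take $A_1=2c$ and $A_2=1$.*

Minimizing $F$ is a symmetric submodular multiway partition problem. We apply the known isolating-cut method (Dahlhaus et al., 1994; see also Zhao et al., 2005).

> **Algorithm 1.** Input: $Q$ and $(T_a)_{a\in\mathcal Y}$. Output: a consistent labeling $\hat y$.
> 1. For each $a$, use Theorem 2 with $T_+=T_a$, $T_-=\bigcup_{b\ne a}T_b$, $\epsilon=1/3$ and $\beta=1/(3q)$ to obtain a set $D_a$.
> 2. For each pair $a\neq b$ in turn, replace $(D_a,D_b)$ by $(D_a\setminus D_b,\,D_b\setminus D_a)$.
> 3. Give label $a$ to $D_a$, and one fixed label $a_0$ to all remaining points.

### 4.3 Theoretical analyses

We first bound the cost of the output, and then show when one can do better.

**Theorem 4** (Accuracy of Algorithm 1). *Algorithm 1 runs in polynomial time. With probability at least $2/3$, it satisfies $\ell(\hat y)\le3A_1A_2\,\ell^*$. For the argmax rule with $P=I_c$, the factor is $6c$.*

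The next theorem is our main result.

**Theorem 5** (Dichotomy). *Fix a decision rule and $P$.*

1. *If the rule is $P$-orthogonal, a consistent $y$ with $\mathcal P(y)\ge e^{-\epsilon}e^{-\ell^*}$ can be found, with probability at least $2/3$, in time polynomial in the input length and $1/\epsilon$.*
2. *Otherwise, there is $\delta>0$ such that it is NP-hard to find a consistent $y$ with $\mathcal P(y)\ge e^{-\delta n}e^{-\ell^*}$. It is also NP-hard to find one with $\ell(y)\le(1+\delta)\ell^*$. Both statements hold for $Q=L+I_n$, where $L$ is the unnormalized Laplacian of a bounded-degree graph with positive weights from a fixed finite set.*

Unless $\mathrm{NP}=\mathrm{RP}$, problem (2) thus has a randomized approximation scheme exactly for $P$-orthogonal rules. For all other rules, the constant in Theorem 4 cannot be brought arbitrarily close to one.

The idea behind part 2 is as follows. Labeled neighbors can make a point hesitate between two labels. Its conditional mean then moves along some vector when its label flips, and two weakly linked points interact through the inner product of their vectors. For any non-orthogonal rule, we construct a cycle of such vectors whose consecutive inner products have a negative product. This cycle enforces disagreement and lets us encode a maximum cut.

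## 5 Examples

### 5.1 Serendipitous learning

In a serendipitous problem, one hopes that a distinct cluster of unlabeled points will receive a new label. Volume alone does not do this.

**Theorem 6** (Merging classes). *Use the argmax rule, and let the graph of nonzero off-diagonal entries of $Q$ be connected. Suppose that $P$ is invariant under exchanging classes $a$ and $b$. If $y$ uses both, then relabeling all of $S_b$ as $a$ strictly increases the power.*

For $P=I_c$ and at least one labeled point, no solution of (2) therefore uses a class without labeled data, however well separated the clusters are. For any $P$, no solution uses two unseen classes that $P$ treats symmetrically. Such discoveries require an asymmetric $P$ or an additional term, such as the class balance regularization in the experiments of Niu et al. (2014).

### 5.2 Multi-class learning

MAVR has no guarantee like Theorem 4, even for two classes. Take the path $1,2,3,4$ with weights $1,w,1$, and let $Q=L+I_4$ and $P=I_2$. Label point 1 as class 1 and point 4 as class 2, and let $Y$ be the $\{0,1\}$ label indicator matrix.

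For any parameters $\gamma$ and $\tau$, both versions of MAVR return $H=(\gamma Q-\rho I_4)^{-1}Y$ with $\rho<\gamma$. In the constrained version this follows from Theorem 2 of Niu et al. (2014), since $Y$ is not orthogonal to the constant eigenvector. With $s=1-\rho/\gamma>0$, symmetry gives $h_1-h_2=(x_1,x_2,-x_2,-x_1)^\top$, where

$$x_1=(1+2w+s)x_2,\qquad(1+s)x_1-x_2=1/\gamma.$$

Hence $x_1,x_2>0$, and MAVR outputs $(1,1,2,2)$.

As $w\to\infty$, the Gaussian converges to a nondegenerate Gaussian on the subspace $r_2=r_3$. The power of $(1,1,2,2)$ tends to zero, while that of $(1,1,1,2)$ has a positive limit. On any number of disjoint copies of this path, the cost of MAVR's output divided by $\ell^*$ therefore tends to infinity with $w$, for every choice of parameters.

## 6 Conclusions

We classified the complexity of the large volume principle over all polyhedral decision rules and label matrices. Orthogonal sign rules can be optimized to any accuracy. Every other rule is exponentially hard to approximate in volume, but admits a constant-factor approximation in cost.

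These are worst-case results. The algorithms rely on volume estimation and are much slower than MAVR, and the hard instances use a carefully placed, linear number of labels. We leave open the complexity with very few labels, and whether the factor $6c$ can be made independent of $c$.

## A Proofs

### A.1 Proof of Theorem 2

Rescale $Q$ so that $I\preceq Q\preceq\Lambda I$, with $\log\Lambda$ polynomial in the input length. The ellipsoid lies in the unit ball and contains the ball of radius $\Lambda^{-1/2}$. Hence

$$0\le f\le B:=\lceil n\log2+(n/2)\log\Lambda\rceil.$$

The class with sign vector $\sigma$ is convex and contains the ball of radius $\rho=1/(2n\Lambda)$ about $\rho\sigma$. Dyer et al. (1991) estimate the volume of a convex body, given by a membership oracle and inner and outer balls, to relative error $\eta$. Their time is polynomial in the dimension, $1/\eta$, the encoding length of the balls, and the logarithm of the inverse failure probability. We may thus assume that all of our polynomially many evaluations of $f$ have additive error at most $\eta:=\epsilon/(4n+4)$.

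Let $V=[n]\setminus(T_+\cup T_-)$. Put $\phi(A)=f(T_+\cup A)$ for $A\subseteq V$, and let $A^*$ minimize $\phi$. Given $x\in[0,1]^V$, list $V$ as $i_1,i_2,\dots$ in decreasing order of $x_i$, and set

$$A_j=\{i_1,\dots,i_j\},\qquad g_{i_j}=\phi(A_j)-\phi(A_{j-1}).$$

Then $\phi(\emptyset)+\langle g,x\rangle$ is a convex combination of the values $\phi(A_j)$, $j\geq 0$. Submodularity gives $\phi(\emptyset)+\langle g,\mathbf 1_{A^*}\rangle\le\phi(A^*)$ (Lovász, 1983). For the estimate $\tilde g$ of $g$, it follows that

$$\min_j\phi(A_j)-\phi(A^*)\le\langle\tilde g,x-\mathbf 1_{A^*}\rangle+2n\eta.$$

Let $J=\lceil2n(B+2)/\epsilon\rceil$. Run $J^2$ steps of $x\leftarrow x-\tilde g/((B+2)J)$, clipping to the cube after each step. Since $\|\tilde g\|_2^2\le n(B+2)^2$, telescoping $\|x-\mathbf 1_{A^*}\|_2^2$ shows that $\langle\tilde g,x-\mathbf 1_{A^*}\rangle$ averages at most $n(B+2)/J\le\epsilon/2$. The evaluated set with the smallest estimate therefore has error at most $\epsilon/2+2n\eta+2\eta=\epsilon$. ∎

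### A.2 Proof of Theorem 3

Whiten, and write $u_i$ for the rows of $U$.

**Lower bound.** Distinct cells $K_a,K_b$ are separated by a hyperplane through the origin, with unit normal $\nu$. Since $U\nu$ has law $\mu_Q$, we get $f(S_a,S_b)\le\ell(y)$. By (1),

$$F(y)\le\sum_a\sum_{b\ne a}f(S_a,S_b)\le q(q-1)\ell(y).\tag{3}$$

**Upper bound.** Write $\|g\|_Q^2=g^\top Qg$ and $B_g=\{x\mid |x_i|<|g_i|\text{ for all }i\}$. We claim that the open orthant $O$ of any set $S$ contains a point $g$ with

$$\tfrac12\|g\|_Q^2-\log\mu_Q(B_g)\le2f(S).\tag{4}$$

The argument adapts the symmetrization of Milman and Pajor (2000). Let $\psi(m)=\mu_Q\{x\mid m+x\in O,\ m-x\in O\}$. This equals $\mu_Q(B_m)$ on $O$ and vanishes elsewhere. It is log-concave, being a marginal of a log-concave function (Prékopa, 1973).

If $m,x$ are independent with law $\mu_Q$, so are $(m\pm x)/\sqrt2$. Hence $\int\psi\,d\mu_Q=e^{-2f(S)}$, and $\pi=e^{2f(S)}\psi\,\mu_Q$ is a probability measure. Let $g\in O$ be its mean. The variational formula for relative entropy gives

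$$\mathrm{KL}(\pi\|\mu_Q)\ge\mathbb E_\pi[g^\top Qm]-\log\mathbb E_{\mu_Q}e^{g^\top Qm}=\tfrac12\|g\|_Q^2.$$

By Jensen's inequality, $\log\psi(g)\ge\mathbb E_\pi\log\psi=\mathrm{KL}(\pi\|\mu_Q)-2f(S)$. This proves (4).

Let $g^a$ satisfy (4) for $S_a$. Choose $v_a$ with $v_a+[-1,1]^c\subseteq K_a$, and let $R=\max_a\|v_a\|_2$. Define

$$G=\sum_a g^a_+v_a^\top,\qquad B=\bigcap_aB_{g^a},$$

where $g_+$ is the positive part of $g$. Row $i$ of $G$ is $g_i^{y_i}v_{y_i}$. If all columns of $U-G$ lie in $B$, then

$$u_i\in g_i^{y_i}\big(v_{y_i}+[-1,1]^c\big)\subseteq K_{y_i}\quad\text{for every }i.$$

Because $B$ is symmetric, shifting the Gaussian density and using $\cosh\ge1$ gives

$$\mathcal P(y)\ge e^{-\operatorname{tr}(G^\top QG)/2}\mu_Q(B)^c.$$

The signs of the off-diagonal entries of $Q$ imply $\|g_+\|_Q\le\|g\|_Q$, so $\operatorname{tr}(G^\top QG)\le qR^2\sum_a\|g^a\|_Q^2$. The Gaussian correlation inequality (Royen, 2014) says that symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Hence $\mu_Q(B)\ge\prod_a\mu_Q(B_{g^a})$. With (4), we obtain

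$$\ell(y)\le2\max\{qR^2,c\}\,F(y).$$

**The argmax rule with $P=I_c$.** If each $h_a$ is positive exactly on $S_a$, the labeling is $y$. By independence, $\ell(y)\le F(y)$.

Conversely, group the pairs $\{a,b\}$ by $a+b \bmod c$. The pairs in one group are disjoint, so their vectors $(h_a-h_b)/\sqrt2$ are independent with law $\mu_Q$. The sum of $f(S_a,S_b)$ over each group is thus at most $\ell(y)$. The first inequality in (3) gives $F(y)\le2c\,\ell(y)$. ∎

### A.3 Proof of Theorem 4

Let $y^*$ solve (2). Its classes are feasible in step 1, so with probability at least $2/3$ we have $\sum_af(D_a)\le F(y^*)+q/3$.

Submodularity applied to $A$ and $[n]\setminus B$, together with symmetry, gives

$$f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).$$

Step 2 therefore does not increase the sum. It makes the sets disjoint and preserves $T_a\subseteq D_a$.

The final class of $a_0$ is the complement of $\bigcup_{a\ne a_0}D_a$. By symmetry, submodularity and $f\geq 0$, its value is at most $\sum_{a\ne a_0}f(D_a)$. Since $F(y^*)\ge q\log2$,

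$$F(\hat y)\le2F(y^*)+2q/3\le3F(y^*).$$

Theorem 3 completes the proof. ∎

### A.4 Proof of Theorem 5

For part 1, the vectors $H\nu_j/(\nu_j^\top P^{-1}\nu_j)^{1/2}$ are independent with law $\mu_Q$. Problem (2) splits into $k$ binary problems, and we apply Theorem 2 to each with accuracy $\epsilon/k$ and $\beta=1/(3k)$.

For part 2, whiten and discard the largest linear subspace contained in all cells, which does not affect the labels. The cells now lie in some $\mathbb R^d$, their facet normals span $\mathbb R^d$, and they are not the orthants of an orthonormal basis. For $Q=L+\kappa I$ with edge weights $w_{ij}$, the rows have density proportional to

$$\exp\Big(-\frac\kappa2\sum_i\|u_i\|^2-\frac12\sum_{i<j}w_{ij}\|u_i-u_j\|^2\Big).\tag{5}$$

Dividing $Q$ by $\kappa$ changes no power, so we may use any fixed rational $\kappa>0$.

A *gadget* is a finite graph with rational weights, one unlabeled root, and labels on all other vertices. Its *law* is the marginal of the root under (5), conditioned on those labels. A *gadget with fields* has $\kappa=1$ and an additional factor $e^{\langle b_i,u_i\rangle}$ at each vertex, for arbitrary $b_i\in\mathbb R^d$. The *statistics* of a law $\mu$ are the numbers $\log\mu(K_a)$ and the moments of order at most four of each $\mu(\cdot\mid K_a)$.

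A *switch* is a gadget with fields whose law has two *preferred* cells $K_+,K_-$ satisfying

$$\mu(K_+)=\mu(K_-)>\mu(K_a)\quad\text{for all other cells }K_a.$$

Its *vector* is $\chi=\frac12\big(\mathbb E[u\mid K_+]-\mathbb E[u\mid K_-]\big)$.

#### Step 1: A frustrated cycle

We construct $k\in\{3,4\}$ switches with vectors $\chi_0,\dots,\chi_{k-1}$ such that, with $\chi_k=\chi_0$,

$$\prod_{j=1}^k\langle\chi_{j-1},\chi_j\rangle<0.\tag{6}$$

This condition is open and invariant under positive rescaling. It suffices to verify it for limiting directions of switch vectors.

Let $\nu$ be an inward unit facet normal of a cell $K_+$. Choose a point $p$ in the relative interior of that facet, lying on no other facet hyperplane of any cell. Near $p$, the cell $K_+$ and one other cell $K_-$ coincide with the half-spaces $\pm\langle\nu,u\rangle\ge0$. Hence $K_\pm-Rp$ converge to these half-spaces as $R\to\infty$. Choose $\nu'$, $p'$ and $K'_+$ in the same way for any facet.

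Join a root $u$ to one vertex $u'$, labeled with the cell $K'_+$, by an edge of integer weight $t\ge0$. Put $x=u-Rp$ and $z=u'-Rp'$. Choose the fields so that the exponent is, up to a constant,

$$-\tfrac12\big(\|x\|^2+\|z\|^2+t\|x-z\|^2\big)-R\langle\nu',z\rangle+\theta\langle\nu,x\rangle.$$

Substitute $z=\zeta+(s/R)\nu'$ with $\zeta\perp\nu'$. The label constraint forces $s\ge0$, and it holds for each fixed $(\zeta,s)$ with $s\geq0$ once $R$ is large. For $|\theta|\le1$, the integrand is at most $\exp(-\|x\|^2/2+\|x\|-\|\zeta\|^2/2-s)$.

By dominated convergence, the law of $x$ tends to $\mathcal N(\theta\Sigma\nu,\Sigma)$, in total variation and with moments. Integrating out $\zeta$ shows that the limiting precision is $1+t$ along $\nu'$ and $(1+2t)/(1+t)$ orthogonally to it. Thus

$$\Sigma=\frac{1+t}{1+2t}\big(I-\lambda\nu'\nu'^\top\big),\qquad\lambda=\frac{t^2}{(1+t)^2}.$$

For fixed $\theta\ne0$, the limit of $\mu(K_+)-\mu(K_-)$ has the sign of $\theta$. The intermediate value theorem gives $\theta_R\to0$ at which the two masses are equal. All other masses tend to zero, so this is a switch for large $R$. Its vector tends to $\sqrt{2/\pi}\,\Sigma\nu/\sqrt{\nu^\top\Sigma\nu}$, which has the direction

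$$\nu-\lambda\langle\nu,\nu'\rangle\nu'.\tag{7}$$

In particular, $t=0$ gives every facet normal as a limiting direction.

*Case 1: some unit facet normals have $\omega=\langle\nu,\nu'\rangle$ with $0<|\omega|<1$.* By (7), we may use the directions $\nu$, $\nu-\lambda\omega\nu'$ and $\nu'-\lambda\omega\nu$. Their cyclic product is

$$\omega^2(1-\lambda\omega^2)(1-\lambda)(1-2\lambda+\lambda^2\omega^2).$$

This is negative for $\lambda<1$ close to one, that is, for large $t$.

*Case 2: any two facet normals are parallel or orthogonal.* Take them to be $\pm e_1,\dots,\pm e_d$. Each cell fixes the signs of some coordinates and leaves the others free. The cells are not all orthants, so some coordinate, say the second, is free in one cell. It is fixed in another, because $e_2$ is a facet normal.

Call a sign pattern of the other coordinates *split* if its two extensions lie in different cells. Both split and unsplit patterns occur, so a split and an unsplit one differ in a single coordinate, say the first. The cell of the unsplit pattern is free in coordinate 2, so it contains neither extension of the split pattern. After reflections, the region $u_3,\dots,u_d>0$ is therefore divided among three distinct cells as

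$$\{u_1\le0\},\qquad\{u_1\ge0,\ u_2\ge0\},\qquad\{u_1\ge0,\ u_2\le0\}.$$

Take a single root with field $(\theta,1,R,\dots,R)$. As $R\to\infty$, the three masses tend to $\Phi(-\theta)$, $\Phi(\theta)\Phi(1)$ and $\Phi(\theta)\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The first two cross strictly at one value of $\theta$, where the third is smaller. The intermediate value theorem again gives switches. Their vectors tend to $\alpha e_1+\alpha' e_2$ with $\alpha,\alpha'>0$.

The field $(\theta,-1,R,\dots,R)$ likewise gives $\alpha e_1-\alpha' e_2$. The cycle

$$e_1,\quad\alpha e_1+\alpha' e_2,\quad e_2,\quad\alpha e_1-\alpha' e_2$$

has product $-(\alpha\alpha')^2<0$. This proves (6).

#### Step 2: Labeled data simulate fields

We show that the statistics of finitely many gadgets with fields can be approximated arbitrarily well by gadgets without fields, all with one rational $\kappa$.

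Let $m_a$ be the mean of a standard Gaussian conditioned on $K_a$. We first claim that the $m_a$ span $\mathbb R^d$. Suppose that $v\ne0$ is orthogonal to all of them, and let $K_a$ contain $v$. Then $K_a+v\subseteq K_a$.

If some facet of $K_a$ were not parallel to $v$, every line parallel to $v$ that meets $K_a$ would meet it in a half-line pointing along $v$. This would give $\langle v,m_a\rangle>0$. So every cell containing $v$ is invariant under translation by $\mathbb Rv$. These cells cover a neighborhood of $v$, hence a neighborhood of $0$, hence $\mathbb R^d$. Thus all cells contain $\mathbb Rv$, a contradiction.

A strictly positive combination of the $m_a$ vanishes, so $0$ is interior to their convex hull. For small rational $\kappa$, each of the finitely many fields can therefore be written as

$$b=\kappa^{-1/2}\sum_a\alpha_am_a,\qquad\alpha_a\ge0,\qquad\sum_a\alpha_a=1-\kappa.$$

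At a vertex with field $b$, remove the field. For each $a$, attach $\lfloor N\alpha_a\rfloor$ leaves with label $a$ and edge weight $1/N$. Use (5) with this $\kappa$ at all vertices.

Integrating out one leaf gives, up to a constant, the factor $\mathbb E\,e^{-\|u-\xi_a\|^2/(2N)}\le1$. Here $\xi_a$ is $\mathcal N(0,I/\kappa)$ conditioned on $K_a$, and has mean $m_a/\sqrt\kappa$. As $N\to\infty$, the product of the leaf factors tends to

$$\exp\Big(-\frac12\sum_a\alpha_a\mathbb E\|u-\xi_a\|^2\Big)\ \propto\ \exp\Big(-\frac{1-\kappa}2\|u\|^2+\langle b,u\rangle\Big).$$

Together with $e^{-\kappa\|u\|^2/2}$, this is the original vertex factor. The statistics converge by dominated convergence, with dominating function $\exp(-\kappa\sum_i\|u_i\|^2/2)$.

#### Step 3: The reduction

There is $\eta_0>0$ such that, in a cubic graph with $M$ edges, it is NP-hard to find a cut within $\eta_0M$ of the maximum (Alimonti and Kann, 2000).

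Given such a graph, orient its edges arbitrarily. Replace each edge by a path of $k$ *links*, whose *nodes* have types $0,1,\dots,k-1,0$ in order. The resulting graph has maximum degree three and $O(M)$ nodes.

For node $i$, let $\mu_i$ and $\chi_i$ be the law and vector of the switch of its type. Define

$$m_i(a)=\mathbb E_{\mu_i}[u\mid K_a],\qquad s_i(a)=\mathbb E_{\mu_i}[\|u\|^2\mid K_a].$$

For a link $ij$, put $J_{ij}=\langle\chi_i,\chi_j\rangle\ne0$. Encode the two preferred labels by $\sigma_i=\pm1$, so that on these labels

$$m_i=\bar m_i+\sigma_i\chi_i,\qquad s_i=\bar s_i+\sigma_it_i$$

for suitable $\bar m_i,\bar s_i,t_i$.

Let $\epsilon>0$ be small. The constants in $O(\cdot)$ below depend only on the $k$ switches. Set

$$\theta_i=-\frac{\epsilon}{\|\chi_i\|^2}\sum_{j\sim i}\frac{\langle\chi_i,\bar m_j\rangle-t_i/2}{|J_{ij}|}=O(\epsilon),\tag{8}$$

and add $\theta_i\chi_i$ to the root field of the switch at node $i$. Only finitely many gadgets arise, independently of the input graph. By Step 2, replace them by gadgets without fields whose statistics are within $\epsilon^2$ of theirs.

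Place these gadgets at the nodes, and call their laws $\tilde\mu_i$. Give link $ij$ a rational weight $w_{ij}=\epsilon/|J_{ij}|+O(\epsilon^2)$. This is the instance, and its unlabeled points are exactly the nodes.

Integrating out the labeled vertices gives, for a labeling $y$ of the nodes,

$$\mathcal P(y)\ \propto\ \prod_i\tilde\mu_i(K_{y_i})\cdot\mathbb E\exp\Big(-\sum_{ij}\varphi_{ij}\Big),\qquad\varphi_{ij}=\tfrac12w_{ij}\|u_i-u_j\|^2,$$

where the $u_i\sim\tilde\mu_i(\cdot\mid K_{y_i})$ are independent.

By Jensen's inequality, the expectation is at least $\exp(-\sum\mathbb E\varphi_{ij})$. For an upper bound, split the links into five matchings. Hölder's inequality, independence within each matching, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ bound the expectation by

$$\prod_{ij}\big(\mathbb Ee^{-5\varphi_{ij}}\big)^{1/5}\le\exp\sum_{ij}\Big(-\mathbb E\varphi_{ij}+\tfrac52\mathbb E\varphi_{ij}^2\Big).$$

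The fourth moments are bounded, so $\mathbb E\varphi_{ij}^2=O(\epsilon^2)$. Taylor expansion in $\theta_i$ gives

$$\log\tilde\mu_i(K_a)=\log\mu_i(K_a)+\theta_i\langle\chi_i,m_i(a)\rangle+c_i+O(\epsilon^2),$$

with $c_i$ independent of $a$. The conditional moments of $\tilde\mu_i$ are within $O(\epsilon)$ of those of $\mu_i$. Hence there is a constant $C$, independent of $\epsilon$ and the graph, such that

$$|\log\mathcal P(y)-\Psi(y)-\mathrm{const}|\le C\epsilon^2M\quad\text{for all }y,\tag{9}$$

where

$$\Psi(y)=\sum_i\Big[\log\mu_i(K_{y_i})+\theta_i\langle\chi_i,m_i(y_i)\rangle\Big]+\epsilon\sum_{ij}\frac{\langle m_i(y_i),m_j(y_j)\rangle-\frac12s_i(y_i)-\frac12s_j(y_j)}{|J_{ij}|}.$$

Replacing a non-preferred label by a preferred one increases $\log\mu_i(K_{y_i})$ by at least a fixed positive amount. It changes the other terms by $O(\epsilon)$, so it increases $\Psi$ when $\epsilon$ is small.

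On preferred labels, (8) cancels all terms linear in $\sigma$, leaving

$$\Psi=\mathrm{const}+\epsilon\sum_{ij}\operatorname{sign}(J_{ij})\,\sigma_i\sigma_j.$$

By (6), the $k$ summands along a path with end spins $\sigma,\sigma'$ have product $-\sigma\sigma'$. Their sum, maximized over the interior spins, is thus $k$ if $\sigma\ne\sigma'$ and $k-2$ otherwise.

Consequently, $\max\Psi=c_0+2\epsilon\,\mathrm{maxcut}$ for some $c_0$. Rounding any $y$ to preferred labels yields a cut of the cubic graph with $\Psi(y)\le c_0+2\epsilon\,\mathrm{cut}(y)$. If $\ell(y)\le\ell^*+\delta n$, then (9) gives

$$\mathrm{maxcut}-\mathrm{cut}(y)\le\frac{\delta n}{2\epsilon}+C\epsilon M.$$

Fix a sufficiently small $\epsilon\le\eta_0/(2C)$. The gadgets and weights are now fixed, so the reduction takes polynomial time, the degrees are bounded, and $n\le C'M$ for a constant $C'$. With $\delta=\epsilon\eta_0/C'$, the right-hand side is at most $\eta_0M$. This proves the first hardness statement.

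After division by $\kappa$, these instances satisfy $I\preceq Q\preceq\Lambda I$ for a constant $\Lambda$. Their density is at least $\Lambda^{-nd/2}$ times the density for $\Lambda I$, under which the rows are independent. Hence $\ell^*\le C''n$ for a constant $C''$. Decreasing $\delta$ gives the second statement. ∎

### A.5 Proof of Theorem 6

The symmetry of $P$ makes $e_a-e_b$ an eigenvector. Hence $D=h_a-h_b$ has law $\mathcal N(0,(\lambda Q)^{-1})$ for some $\lambda>0$, and is independent of $h_a+h_b$ and the other columns.

Condition on those vectors and on all $|D_i|$. This determines which points have labels in $\{a,b\}$, and the labels of all other points. The signs $\sigma_i=\operatorname{sign}D_i$ have conditional law proportional to

$$\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}=-\lambda Q_{ij}|D_i||D_j|\ge0.$$

This is the familiar Ising representation of a Gaussian free field (see Lupu and Werner, 2016). Expanding the exponential gives $\mathbb E\prod_{i\in A}\sigma_i\ge0$ for every $A$ (Griffiths, 1967). By connectivity, the inequality is strict when $A$ has two elements.

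Let $S=S_a\cup S_b$, and let $s$ be $+1$ on $S_a$ and $-1$ on $S_b$. Then

$$\Pr(\sigma_S=\mathbf 1)-\Pr(\sigma_S=s)=2^{-\#S}\sum_{A\subseteq S}\Big(1-\prod_{i\in A}s_i\Big)\,\mathbb E\prod_{i\in A}\sigma_i>0,$$

since $A$ may consist of one point from each class. Integrate over the event, of positive probability, that the labels on $S$ lie in $\{a,b\}$ and all other labels agree with $y$. The two terms on the left become the powers of the merged labeling and of $y$. ∎
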